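# Instance-wise Lower Bounds for Serial Block Coordinate Minimization with Application to Group Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Serial coordinate minimization is known to be very slow on one special family of quadratics. This paper shows that the same slowdown affects every group Ridge regression problem that is wide enough, whatever the fixed order of the blocks. Let the design $A=[A_1\cdots A_n]$ have $m$ rows, let $\lambda$ be the regularization parameter, and put $a=\|A\|_F^2/(2\lambda m)$ and $b=\max_j\|A_j\|^2/(2\lambda)$. As $a/(1+b)\to\infty$, the asymptotic number of sweeps needed to reduce the objective gap by a factor $e$ is at least $(1-o(1))\,a^2/(4\pi^2(1+b))$. The constant is sharp, and for fixed $b$ the classical worst-case example is asymptotically a *best* case. When $b$ is bounded and $a$ is proportional to $n$, the serial method needs $\Theta(n^2)$ sweeps to halve the gap from its worst starting point, on every design, while Calafiore's parallel method needs $O(n)$ iterations. We also prove a lower bound for general quadratics with dominant eigenvalues, and find the exact limiting rate for isotropic random blocks of fixed size.

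**Keywords:** Block coordinate minimization, Gauss-Seidel method, Lower bounds, Parallel methods, Ridge regression.

## 1 Introduction

A function of $n$ blocks of variables can be minimized block by block in two ways. The serial method visits the blocks in a fixed order and uses each new value at once. The parallel method computes all the block minimizers from the same point and then combines them. Calafiore [1] proposed a convergent parallel method with a backtracking step size, and tested it on the group Ridge problem

$$\min_x\ f(x)\doteq\frac12\Big\|y-\sum_{j=1}^nA_jx_j\Big\|^2+\lambda\sum_{j=1}^n\|x_j\|^2,\qquad A_j\in\mathbb R^{m,n_j},\ \lambda>0. \tag{1}$$

He concluded from his tests that the parallel iteration count is at most of the order of the serial one, so that time can be saved by sharing the work. His data on (1) suggest more. With $n=100$ Gaussian blocks, the serial method took 1205 sweeps on average, and the parallel method took 132 iterations.

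Such a reversal is known to be possible in the worst case. For matrices with unit diagonal and a constant off-diagonal entry close to one, Sun and Ye [8] proved that the serial method is slower than gradient descent by a factor of order $n$, and slower than randomized coordinate descent by a factor of order $n^2$. They noted that the effect survives small perturbations, but saw the serial method beat gradient descent in almost all their other experiments. Lee and Wright [5, 9] analyzed random permutations on this example and on related diagonal plus rank-one matrices. They also reported that a dominant eigenvalue usually makes the serial method slow. Worst-case bounds for symmetrized sweeps appear in [10], upper bounds for reordered sweeps in [7], and a comparison of serial and parallel updates for small step sizes in [12]. To our knowledge, lower bounds of order $n^2$ have been available only for specially structured matrices.

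Here we prove lower bounds that hold for each instance and each fixed order. For (1), they depend only on

$$a\doteq\frac{\|A\|_F^2}{2\lambda m},\qquad b\doteq\max_j\frac{\|A_j\|^2}{2\lambda}, \tag{2}$$

and they are informative when $a$ is large compared with $1+b$. They require no randomness, sign pattern or incoherence. The main result, Proposition 6, bounds the asymptotic rate with a sharp leading constant, which is attained by the family of [8].

If $b$ is bounded and $a$ is proportional to $n$, the comparison in [1] therefore improves to a gain of order $n$ in iteration count, on every design. For a parallel method with a constant step size, no quadratic gives a gain of larger order. Fixed relaxation parameters can at best bring the serial method down to order $n$ sweeps on these problems.

Section 2 describes the methods and their guaranteed rates. Section 3 proves a lower bound for general quadratics, and Section 4 treats Ridge regression. Section 5 establishes sharpness and returns to the experiment of [1]. Section 6 concludes.

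## 2 Setup and preliminaries

Let $f:\mathbb R^N\to\mathbb R$ be a quadratic with Hessian $H\succ0$, minimizer $x^*$, minimum $f^*$, and $n\ge2$ blocks of variables. We write $d(k)\doteq f(x(k))-f^*$. Unmarked norms are Euclidean or spectral, and $\mathrm i$ is the imaginary unit.

For a real symmetric matrix $M$, let $M_D$ be its block diagonal part, $M_L$ its strictly block lower triangular part, and $\mathcal K(M)\doteq M_L-M_L^\top$. Put
$$D\doteq H_D,\qquad L\doteq H_L,\qquad K\doteq\mathcal K(H).$$
Let $\sigma_1\ge\dots\ge\sigma_N>0$ be the eigenvalues of $D^{-1}H$. They have mean one, and $H\preceq nD$, so $1\le\sigma_1\le n$.

**Definition 1** Let $P=\operatorname{diag}(P_1,\dots,P_n)$ be symmetric, with $2P\succeq D$. A sweep of the *relaxed serial method* performs
$$x_j\leftarrow x_j-P_j^{-1}\nabla_jf(x),\qquad j=1,\dots,n,$$
in turn. The *serial method* is the case $P=D$ of exact block minimization. If $\rho$ is the spectral radius of its error matrix $I-(D+L)^{-1}H$, its *time constant* is $\tau_s\doteq-1/\log\rho^2$.

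The condition $2P\succeq D$ says that no block step increases $f$. It admits under-relaxation, over-relaxation and block gradient steps. The hypotheses of our lower bounds in Propositions 4–7 are unchanged when the blocks are renumbered, so those results hold for every fixed order.

The *parallel method* is that of [1, Section 3.2.2] with uniform weights. Let $\xi$ collect the $n$ block minimizers at $x$, let $\Delta_j$ be the decrease obtained by block $j$ alone, and put $v=\xi-x$. The next point is $x+sv$, where $s$ is the first of $1,\beta,\beta^2,\dots$ such that

$$f(x+sv)\le f(x)-s\sum_j\Delta_j. \tag{3}$$

Here $\beta\in(0,1)$, and $s=1/n$ is used if the trial value falls below $1/n$.

### 2.1 Guaranteed rates

We first record two upper bounds of a standard kind. For scalar blocks, the second is in [8, Proposition 3.1].

**Proposition 1** *The parallel and serial methods satisfy, respectively,*
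$$d(k+1)\le\Big(1-\sigma_N\max\Big\{\frac1n,\frac\beta{\sigma_1}\Big\}\Big)d(k),\qquad d(k+1)\le\Big(1-\frac{\sigma_N}{n\sigma_1}\Big)d(k).$$

**Proof.** Both methods are invariant under block diagonal changes of variables, so assume $D=I$. The gradient $g$ at $x(k)$ then satisfies $\|g\|^2/2\ge\sigma_Nd(k)$.

For the parallel method, $v=-g$ and $\sum_j\Delta_j=\|g\|^2/2$. Test (3) reads $s\,g^\top Hg\le\|g\|^2$. It holds for every $s\le1/\sigma_1$, including $s=1/n$. The step used therefore satisfies (3) and is at least $\max\{1/n,\beta/\sigma_1\}$.

A serial sweep moves by $h=-(I+L)^{-1}g$ and decreases $f$ by $\|h\|^2/2$. Block row $j$ of $I+L$ has squared norm at most $\|(H^2)_{jj}\|\le\sigma_1$. Hence $\|g\|^2\le n\sigma_1\|h\|^2$. $\square$

## 3 A lower bound for serial minimization

The serial method is slow whenever
$$\chi\doteq\|H^{-1/2}KH^{-1/2}\|$$
is large. We prove this first, and then show that a large low-rank part of $H$ forces $\chi$ to be large in every order.

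### 3.1 Slow starting points

We use the classical energy form of a sweep (see, e.g., [11]). Define the Hermitian matrices
$$S\doteq H^{-1/2}(2P-D)H^{-1/2}\succeq0,\qquad Q\doteq-\mathrm iH^{-1/2}KH^{-1/2},$$
and the real matrix $Z\doteq S+\mathrm iQ$. Put $e(k)\doteq H^{1/2}(x(k)-x^*)$, so that $d(k)=\|e(k)\|^2/2$. A sweep subtracts $(P+L)^{-1}\nabla f(x)$ from $x$, and $2(P+L)=H+(2P-D)+K$. Therefore

$$e(k+1)=Ce(k),\qquad C\doteq(Z-I)(Z+I)^{-1}. \tag{4}$$

For every real vector $g$,

$$\|(Z+I)g\|^2-\|(Z-I)g\|^2=4g^\top Sg, \tag{5}$$

so $\|C\|\le1$.

**Proposition 2** *Suppose $\chi>0$. The serial method has a starting point $x(0)\ne x^*$ for which*
$$d(k)\ge\Big(1-\frac{4k}{\sigma_N\chi^2}\Big)d(0),\qquad k\ge0.$$
*Each relaxed serial method has a starting point $x(0)\neq x^*$ for which $d(k)\ge(1-2k/\chi)^2d(0)$ when $0\le k\le\chi/2$.*

**Proof.** The skew-symmetric part of $Z+I$ has norm $\chi$. Hence there is a real unit vector $g_0$ with $\|(Z+I)g_0\|\ge\chi$. Start from $e(0)=(Z+I)g_0$, and let $g_k=C^kg_0$. Since $C$ commutes with $Z$,
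$$e(k)=(Z+I)g_k,\qquad e(k+1)=(Z-I)g_k,\qquad\|g_k\|\le1.$$
Thus $\|e(k+1)-e(k)\|\le2$, which gives the second claim. For $P=D$ we have $\|S\|=1/\sigma_N$. By (5), each sweep then reduces $\|e(k)\|^2$ by at most $4/\sigma_N$, which gives the first claim. $\square$

### 3.2 The skew part of a low-rank matrix

The next result is the key estimate. Its proof follows the argument of a determinant under rank-one updates. This idea comes from the theory of Volterra operators [3], where it relates the two Hermitian components of a triangular operator.

**Proposition 3** *Let $G\succeq0$ be real, with rank at most $p$, trace $pa$, and $G_D\preceq bI$. Suppose $t_0\doteq(a-2b)/\pi>0$. For each $t\in(0,t_0)$, there is a subspace of $\mathbb C^N$ of dimension at least $\pi p(t_0-t)/a$ on which*

$$-\mathrm i\,u^*\mathcal K(G)u\ge t\,u^*(I+G)u. \tag{6}$$

**Proof.** Let $\nu$ be the number of nonpositive eigenvalues of the Hermitian matrix
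$$X\doteq t(I+G)+\mathrm i\mathcal K(G).$$
It suffices to bound $\nu$ from below.

If $(Y-Y^*)/(2\mathrm i)\succ0$, all eigenvalues of $Y$ lie in the open upper half-plane. Let $\Theta(Y)$ be the sum of their arguments, each taken in $(0,\pi)$. On this convex set of matrices, $\Theta$ is a continuous branch of $\arg\det$.

For a real vector $g$ and $s\in[0,1]$, the matrix $Y+s(\mathrm i-t)gg^\top$ stays in this set. Its determinant is an affine function of $s$ with no zero in $[0,1]$, so its argument changes by less than $\pi$. Since $G$ is a sum of at most $p$ matrices $gg^\top$, for every $\epsilon>0$ we obtain

$$\Theta\big(X+\mathrm i\epsilon I+(\mathrm i-t)G\big)\le\Theta(X+\mathrm i\epsilon I)+\pi p. \tag{7}$$

The matrix on the left equals $(t+\mathrm i\epsilon)I+\mathrm iG_D+2\mathrm iG_L$, which is block triangular. Its eigenvalues are $t+\mathrm i(\epsilon+\gamma_l)$, where $\gamma_1,\dots,\gamma_N\in[0,b]$ are the eigenvalues of $G_D$. Letting $\epsilon\to0$ in (7) gives
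$$\sum_l\arctan(\gamma_l/t)\le\pi(\nu+p).$$

The function $1/\theta-\cot\theta$ increases on $(0,\pi/2]$ to the value $2/\pi$. It follows that $\arctan x\ge\pi x/(\pi+2x)$ for $x\ge0$. Using $\sum_l\gamma_l=pa$ and $\pi t+2b<a$, we conclude that
$$\nu\ge\frac{pa}{\pi t+2b}-p=\frac{\pi p(t_0-t)}{\pi t+2b}\ge\frac{\pi p(t_0-t)}a.\qquad\square$$

### 3.3 Quadratics with dominant eigenvalues

**Proposition 4** *Let $1\le p<N$ and $\bar\sigma\doteq(\sigma_1+\dots+\sigma_p)/p$. Suppose that*
$$\chi_p\doteq\frac{\bar\sigma-\sigma_{p+1}-2}{\pi\sigma_{p+1}}-\frac{\lceil\log_2n\rceil}2>0.$$
*Then, from some starting point, the serial method needs at least $\sigma_N\chi_p^2/8$ sweeps to halve the objective gap.*

**Proof.** Change variables blockwise so that $D=I/\sigma_{p+1}$. The eigenvalues of $H$ become $\sigma_l/\sigma_{p+1}$. Let $G$ be the positive part of $H-I$, and put $W=H-G$. Then $0\preceq W\preceq I$ and $G_D\preceq D$. Proposition 3 applies to $G$ with $a=\bar\sigma/\sigma_{p+1}-1$ and $b=1/\sigma_{p+1}$.

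We bound $\mathcal K(W)$ by the usual bisection argument for triangular truncation (cf. [7]). Repeatedly halving the list of blocks writes $\mathcal K(W)$ as a sum of $\lceil\log_2n\rceil$ terms. Each term is a direct sum of zero blocks and matrices
$$\begin{bmatrix}0&-V^\top\\V&0\end{bmatrix},$$
where $V$ is a submatrix of $W-I/2$ and so has norm at most $1/2$. Hence $\|\mathcal K(W)\|\le\ell\doteq\lceil\log_2n\rceil/2$.

For $\ell<t<t_0$, choose $u\ne0$ satisfying (6). Then
$$-\mathrm i\,u^*Ku\ge(t-\ell)\,u^*(I+G)u\ge(t-\ell)\,u^*Hu.$$
Letting $t\to t_0$ gives $\chi\ge\chi_p$, and Proposition 2 applies. $\square$

For example, suppose that $\sigma_2,\dots,\sigma_N$ stay in a fixed compact interval of $(0,\infty)$ and that $\sigma_1/\log n\to\infty$. On every such quadratic, halving the gap from the worst starting point takes $\Omega(\sigma_1^2)$ serial sweeps and $O(\sigma_1)$ parallel iterations. In this regime, the observation about a dominant eigenvalue in [9] has no exceptions, provided the eigenvalues are those of $D^{-1}H$.

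## 4 Application to group Ridge regression

We now consider (1), with $a$ and $b$ as in (2). Replacing $x$ by $\sqrt{2\lambda}\,x$ and $A$ by $A/\sqrt{2\lambda}$, we may assume $2\lambda=1$. Then
$$H=I+G,\qquad G=A^\top A,\qquad \operatorname{tr}G=ma,\qquad G_D\preceq bI,\qquad\sigma_N\ge\frac1{1+b}.$$

### 4.1 Sweeps needed to halve the gap

**Proposition 5** *Suppose $a>2b$. From some starting point, the serial method needs at least*
$$\frac{(a-2b)^2}{8\pi^2(1+b)}$$
*sweeps to halve the objective gap. Each relaxed serial method needs at least $(a-2b)/(7\pi)$ sweeps from some starting point.*

**Proof.** Here $K=\mathcal K(G)$ and $\operatorname{rank}G\le m$. Let $q_1,\dots,q_N$ be the eigenvalues of $Q$. Proposition 3 and the min-max principle give

$$\#\{l:q_l\ge t\}\ge\frac{\pi m(t_0-t)}a,\qquad0<t<t_0=\frac{a-2b}\pi. \tag{8}$$

In particular $\chi\ge t_0$. Both claims follow from Proposition 2, since $(1-2^{-1/2})/2>1/7$. $\square$

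### 4.2 Asymptotic rate

The matrix $C$ need not be normal, so slow initial progress does not by itself bound its spectral radius. We need a description of its eigenvalues. From now on $P=D$.

By (4), the eigenvalues of $C$ are $z=(w-1)/(w+1)$, where $w$ is an eigenvalue of $Z$. Each such $w$ is also an eigenvalue of $Z^\top$, so there is $u\ne0$ with

$$(D-K)u=wHu,\qquad\operatorname{Re}w=\frac{u^*Du}{u^*Hu}\in(0,1+b]. \tag{9}$$

For $w\ne1$, put $\zeta\doteq2/(1-w)$. Then

$$|z|^{-2}=1+\frac1{\tau(w)},\qquad\tau(w)\doteq\frac{|w-1|^2}{4\operatorname{Re}w}=\frac{u^*Hu}{|\zeta|^2\,u^*Du}. \tag{10}$$

With $\tau(1)=0$, the time constant $\tau_s$ lies between $\max_w\tau(w)$ and $1+\max_w\tau(w)$.

Since $D-K=H-2L$, the eigenvector equation in (9) is $Hu=\zeta Lu$. Put
$$M_j\doteq A_jA_j^\top,\qquad r_0\doteq Au,\qquad r_j\doteq r_0-\zeta\sum_{l\le j}A_lu_l.$$
Reading the equation block by block gives

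$$u_j=-A_j^\top r_{j-1},\qquad r_j=(I+\zeta M_j)r_{j-1},\qquad r_n=(1-\zeta)r_0. \tag{11}$$

In particular $r_0\ne0$. Conversely, a solution of (11) with $\zeta\ne0$ and $r_0\ne0$ satisfies $Au=r_0$, and hence gives an eigenvector in (9).

**Proposition 6** *Suppose $\delta\doteq(1+b)/a<1/27$. Then, for every design and every fixed order,*

$$\tau_s\ge\tau_0\doteq\big(1-3\delta^{1/3}\big)^2\,\frac{a^2}{4\pi^2(1+b)}. \tag{12}$$

*If, in addition, $x(0)=0$ and $y$ is a standard normal vector, the serial iterates satisfy*

$$\mathbb E_y\,d(k)\ge\frac{e^{-k/\tau_0}}{2\big(1+nb\,e^{nb/\tau_0}\big)},\qquad k\ge0. \tag{13}$$

**Proof.** Let $w_1,\dots,w_N$ be the eigenvalues of $Z$, and put $\omega\doteq\max_l|\operatorname{Im}w_l|$. We compare their imaginary parts with the eigenvalues of $Q$ by an argument of Kahan [4].

Choose a unitary basis in which $Z=S+\mathrm iQ$ is triangular. In this basis the diagonal entries of $Q$ are $\operatorname{Im}w_l$, and its off-diagonal entries have the same moduli as those of $S$. Thus
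$$\|Q-\operatorname{diag}(\operatorname{Im}w_l)\|_F\le\|S-I\|_F.$$
The Hoffman-Wielandt inequality states that the Euclidean distance between the ordered spectra of two Hermitian matrices is at most their Frobenius distance. Therefore

$$\sum_l(|q_l|-\omega)_+^2\le\|S-I\|_F^2. \tag{14}$$

For the right side, write
$$S-I=H^{-1/2}G_DH^{-1/2}-H^{-1/2}GH^{-1/2}.$$
Both terms are positive semidefinite, so their trace inner product is nonnegative. The first has squared Frobenius norm at most $\|G_D\|_F^2\le mab$. The second has rank at most $m$ and spectral norm at most one. Since $a>1$,
$$\|S-I\|_F^2\le m(ab+1)\le ma^2\delta.$$

For the left side, note that the spectrum of $Q$ is symmetric about zero, because $\mathrm iQ$ is real. If $\omega<t_0$, then (8) gives
$$\sum_l(|q_l|-\omega)_+^2=4\int_\omega^\infty(t-\omega)\,\#\{l:q_l\ge t\}\,dt\ge\frac{2\pi m}{3a}(t_0-\omega)^3.$$
In all cases, (14) therefore yields $t_0-\omega\le(a/\pi)(3\pi^2\delta/2)^{1/3}$. Now $(3\pi^2/2)^{1/3}<2.5$ and $2b/a\le2\delta\le\frac29\delta^{1/3}$, so
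$$\omega\ge\frac a\pi\big(1-3\delta^{1/3}\big).$$

Take an eigenvalue $w$ with $|\operatorname{Im}w|=\omega$. It satisfies $(1+b)|\zeta|^2\le1/\tau_0$. By (9) and (10), $\tau(w)\ge\tau_0$ and $|z|^2\ge e^{-1/\tau_0}$. This proves (12).

For (13), let $u$ be the corresponding vector in (9). Since $\operatorname{Re}w>0$, we have $\operatorname{Re}\zeta\le|\zeta|^2/2$. As $0\preceq M_j\preceq bI$, it follows that
$$\|I+\zeta M_j\|^2\le1+|\zeta|^2b(1+b)\le e^{b/\tau_0}.$$
Recursion (11) then gives
$$u^*Hu=\|r_0\|^2+\|u\|^2\le\big(1+nb\,e^{nb/\tau_0}\big)\|r_0\|^2.$$
The row vector $u^\top H^{1/2}$ is a left eigenvector of $C$ for $z$. For $x(0)=0$ we have $e(0)=-H^{-1/2}A^\top y$, so
$$u^\top H^{1/2}e(k)=-z^k\,r_0^\top y.$$
By Cauchy-Schwarz, $2d(k)\ge|z|^{2k}|r_0^\top y|^2/(u^*Hu)$. Since $\mathbb E_y|r_0^\top y|^2=\|r_0\|^2$, (13) follows. $\square$

### 4.3 Comparison with the parallel method

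**Assumption 1** *There are constants $a_0,b_0>0$ such that $a\ge a_0n$ and $b\le b_0$.*

In the original scaling, this holds whenever each block satisfies $\|A_j\|^2\le2\lambda b_0$ and $\|A_j\|_F^2\ge2\lambda a_0m$. These conditions place no restriction on how different blocks are related.

**Proposition 7** *Under Assumption 1, the following statements hold for all sufficiently large $n$. The threshold for $n$ and all constants depend only on $a_0$ and $b_0$.*

1. *The serial method has $\tau_s=\Theta(n^2)$, and needs $\Theta(n^2)$ sweeps to halve the gap from its worst starting point.*
2. *The parallel method halves the gap in $O(n)$ iterations from every starting point.*
3. *Each relaxed serial method needs $\Omega(n)$ sweeps to halve the gap from some starting point.*
4. *For $x(0)=0$ and standard normal $y$, the serial method has $\mathbb E_yd(k)\ge(c_1/n)e^{-c_2k/n^2}$, with $c_1,c_2>0$. The parallel method has $\mathbb E_yd(k)\le(m/2)e^{-k/((1+b_0)n)}$.*

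**Proof.** The upper bounds follow from Proposition 1, with $\sigma_1\le n$ and $\sigma_N\ge1/(1+b_0)$. In the last statement we also use $d(0)\le\|y\|^2/2$. The lower bounds follow from Propositions 5 and 6, because $\delta=O(1/n)$ and $\tau_0=\Omega(n^2)$. $\square$

For a constant parallel step size, a gain of order $n$ is the largest possible on any quadratic. Indeed, put $\kappa=\sigma_1/\sigma_N$. The matrix $I-sD^{-1}H$ has spectral radius at least $(\kappa-1)/(\kappa+1)$, so its time constant $\tau_p$ is at least $(\kappa-1)/4$. Proposition 1 then gives $\tau_s\le n\kappa\le n(4\tau_p+1)$.

The slowdown is caused by the fixed order. Minimizing over a uniformly random block multiplies the expected gap by at most $1-\sigma_N/n$, as in [6]. Under Assumption 1, random selection thus halves the expected gap with the work of $O(1)$ sweeps. The gap of order $n^2$ found in [8] occurs on every design in this class.

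## 5 Sharpness and random designs

We next find the limit of $\tau_s/n^2$ for independent isotropic blocks. We keep the scaling $2\lambda=1$.

**Proposition 8** *Let $A_1,A_2,\dots$ be independent, identically distributed matrices of fixed size. Suppose $\mathbb EM_j=\mu_1I$ and $\mathbb EM_j^2=\mu_2I$, with $0<\mu_1,\mu_2<\infty$. Then, almost surely,*

$$\lim_{n\to\infty}\frac{\tau_s}{n^2}=\frac{\mu_1^3}{4\pi^2(\mu_1+\mu_2)}. \tag{15}$$

**Proof.** Put $\Pi_j(\zeta)\doteq(I+\zeta M_j)\cdots(I+\zeta M_1)$. Almost surely,

$$\max_{j\le n}\big\|\Pi_j(\eta/n)-e^{\mu_1\eta j/n}I\big\|\to0, \tag{16}$$

uniformly for $\eta$ in compact subsets of $\mathbb C$. This is a known law of large numbers for matrix products (cf. [2]). To verify it, cut $1,\dots,n$ into $h$ runs of nearly equal length. For a given run, put $x=|\eta|\sum\|M_j\|/n$. The product over the run differs from $I+(\eta/n)\sum M_j$ by at most $e^x-1-x$, and each partial product differs from $I$ by at most $e^x-1$. By the strong law, $n^{-1}\sum M_j\to\mu_1I/h$ and $x\to|\eta|\,\mathbb E\|M_1\|/h$. The upper limit in (16) is therefore $O(1/h)$ for every $h$.

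By (11), the eigenvalues $w\ne1$ correspond exactly to the nonzero roots $\eta=n\zeta$ of
$$F_n(\eta)\doteq\det\big(\Pi_n(\eta/n)-(1-\eta/n)I\big).$$
By (16), $F_n$ converges locally uniformly to $(e^{\mu_1\eta}-1)^m$. Also, $F_n$ vanishes to order at least $m$ at zero. By Hurwitz's theorem, its nonzero roots can accumulate in $\mathbb C$ only at the points $2\pi\mathrm il/\mu_1$, with $l$ a nonzero integer, and each of these points is a limit of roots.

From (10) and (11),
$$\tau(w)=\frac{\|r_0\|^2+\sum_jr_{j-1}^*M_jr_{j-1}}{|\zeta|^2\sum_jr_{j-1}^*(M_j+M_j^2)r_{j-1}}.$$
Take roots tending to $2\pi\mathrm il/\mu_1$, and normalize $\|r_0\|=1$. By (16), each $r_j$ equals $r_0$ times a scalar of modulus one, up to an error that tends to zero uniformly in $j$. The strong law gives

$$\frac{\tau(w)}{n^2}\to\frac{\mu_1^3}{4\pi^2l^2(\mu_1+\mu_2)}. \tag{17}$$

It remains to control the roots with $|\eta|\ge R$. We have
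$$\|A^\top r_0\|=\|Gu\|\le\|Hu\|\le|\zeta|\,\|L\|\,\|u\|.$$
Moreover, $AA^\top/n\to\mu_1I$ and $\|L\|\le\|G\|_F\le\operatorname{tr}G=O(n)$. Hence $\|r_0\|^2\le O(n)|\zeta|^2\|u\|^2$, uniformly over the roots. Since $D\succeq I$, (10) gives
$$\tau(w)\le|\zeta|^{-2}+O(n)\le n^2/R^2+O(n).$$
For large $R$ these roots do not determine the maximum of $\tau(w)$. Its limit is therefore given by (17) with $l=\pm1$. $\square$

### 5.1 The classical worst case

Fix $b>0$ and take $A_j=\sqrt b\,I_m$ for all $j$. Then $a=nb$, $\mu_1=b$ and $\mu_2=b^2$, so (15) gives
$$\tau_s\sim\frac{a^2}{4\pi^2(1+b)}\qquad(n\to\infty).$$
Thus the leading constant in (12) cannot be increased, for any $m$.

For $m=1$, the Hessian $I+b\mathbf 1\mathbf 1^\top$ is a multiple of the matrix studied in [5, 8]. For fixed $b$ and $n\to\infty$, no design with the same values of $a$ and $b$ has an asymptotically smaller time constant, in any fixed order.

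### 5.2 The Gaussian experiment

The Ridge test in [1] uses $50\times50$ standard normal blocks and $\lambda=20$. After scaling, the Wishart moments are
$$\mu_1=\frac{50}{40},\qquad\mu_2=\frac{50\cdot101}{40^2}.$$
Formula (15) gives $\tau_s/n^2\to0.0112$ to three significant figures, which corresponds to about 112 sweeps at $n=100$.

The following comparison is only a heuristic check. If $d(k)\approx f^*e^{-k/112}$, the stopping threshold $10^{-6}$ on the relative improvement is reached after about $112\log(10^6/112)\approx1020$ sweeps. The reported average is 1205. Our upper bound for the parallel method is too coarse to predict its reported count of 132.

## 6 Conclusions

We have bounded the speed of serial block minimization on every Ridge problem with $a>27(1+b)$, in every fixed order, with a leading constant that is sharp as $a/(1+b)\to\infty$. Under Assumption 1, the parallel method of [1] needs fewer iterations by a factor of order at least $n$, comparing worst starting points. This gain is separate from any saving obtained by distributing the blocks over workers.

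Two questions remain open. We do not know whether the logarithmic term in Proposition 4 is necessary. We have also shown that the factor $n$ is the largest possible gain only for constant parallel steps, and the long steps observed in [1] suggest that backtracking may gain more.
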